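# LAST-ITERATE RATES AND SHARP STEP SIZES FOR PG-EXTRA WITH GENERAL SYMMETRIC MIXING MATRICES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

PG-EXTRA minimizes a sum of convex composite functions over a network, using two symmetric mixing matrices $W$ and $\tilde W$. Its original convergence theorem requires $0\prec\tilde W\preceq(I+W)/2$ and bounds only the running-best residuals. We study pairs $W\preceq\tilde W\preceq I$ for which $\tilde W-W$ and $I-\tilde W$ vanish exactly on consensus vectors, and problems that have a primal-dual solution. For each pair there is an explicit step size $\bar\alpha$ at and above which the method fails on a quadratic problem.

We prove that the iterates converge, and that the squared residuals of the *last* iterate are $o(1/k)$, in two regimes. If $\tilde W\preceq(I+W)/2+I/\sqrt2$, every step size below $\bar\alpha$ works, so the range is exact. If $W\succeq-I$, every step size below $(\sqrt2-\frac12)\bar\alpha$ works, with no further condition on $\tilde W$. A cycle of period eight shows that $\sqrt2-\frac12$ is the largest constant valid throughout the second regime. The proof does not use nonexpansiveness. It shows that a multiplier inequality for the trajectory survives high-pass filtering, which bounds all later steps by a constant times the current one.

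***Index Terms*—** Decentralized optimization, proximal gradient method, last-iterate rate, sharp step size, Zames–Falb multiplier

## 1. INTRODUCTION

Let $n\ge2$ agents, linked by a connected undirected graph, seek a solution of

$$\underset{x\in\mathbb R^p}{\text{minimize}}\ \ \frac1n\sum_{i=1}^n\big(s_i(x)+r_i(x)\big).\tag{1}$$

Only agent $i$ has access to the convex functions $s_i$ and $r_i$. It can evaluate the Lipschitz gradient of $s_i$ and the proximal map of $r_i$, and it can exchange vectors with its neighbors.

Shi, Ling, Wu, and Yin [1] introduced PG-EXTRA for this problem, extending EXTRA [2]. The method has three parameters: mixing matrices $W,\tilde W$ and a step size $\alpha$. We ask how large $\alpha$ can be, how freely $\tilde W$ can be chosen, and whether the last iterate has a rate for all these choices.

### 1.1. Related Work

Let $L$ be the largest Lipschitz constant of the gradients, and let $\lambda=\lambda_{\min}(W)$. Theorem 1 of [1] assumes $\tilde W\succ0$, $W\preceq\tilde W\preceq(I+W)/2$, and $\alpha L<2\lambda_{\min}(\tilde W)$. It gives convergence and an $o(1/k)$ rate for the running-best squared residuals.

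For $\tilde W=(I+W)/2$, Z. Li and Yan [3] enlarged the range from $\alpha L<1+\lambda$ to $\alpha L<(5+3\lambda)/4$ and showed that this is tight. Y. Li and Yan [4] relaxed the matrix conditions for linear convergence of EXTRA. Pu, Tam, and Timms [5] obtained the last-iterate rate $o(1/k)$ for $\tilde W=(I+W)/2$ in the original step-size range, by viewing PG-EXTRA as an averaged iteration. They also reach $o(1/k^2)$ with a different algorithm that uses momentum. Here the algorithm is left unchanged.

Without smooth terms, and with $I-\tilde W=\theta(\tilde W-W)$, PG-EXTRA is a Chambolle–Pock iteration with extrapolation parameter $\theta$. Banert, Upadhyaya, and Giselsson [6] found its exact convergence range for $\theta>1/2$. Upadhyaya [7] gave a sufficient range for $0<\theta\le1/2$.

We use the multipliers of O'Shea [8] and Zames and Falb [9], whose discrete-time form appears in [10]. Lessard, Recht, and Packard [11] applied them to optimization methods. These multipliers do not in general preserve positivity for differences of two trajectories [12], which is the obstacle to a last-iterate rate. Our cycle follows the duality between multipliers and periodic signals [13, 14] and the roots-of-unity constructions of [15].

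### 1.2. Contributions and Paper Organization

Section 2 recalls the algorithm and states our conditions on the mixing matrices. Section 3 proves convergence and the last-iterate rate in the two regimes of the abstract (Theorem 1). The first regime already contains the PG-EXTRA parameter ranges that follow from [1, 3, 5, 6, 7]. The matrices need not commute, and each agent has its own Lipschitz constant. The main new tools are an explicit multiplier that handles the gradient step without loss (Lemma 2) and a filtering principle (Lemma 3(b)).

Section 4 proves the matching negative results (Theorem 2). For an individual pair covered only by the second regime, we locate the threshold between $(\sqrt2-\frac12)\bar\alpha\approx0.914\,\bar\alpha$ and $\bar\alpha$, but we do not determine it.

### 1.3. Notation

As in [1], row $i$ of $\mathbf x\in\mathbb R^{n\times p}$ is the variable $x_{(i)}$ of agent $i$. We put $\mathbf s(\mathbf x)=\sum_is_i(x_{(i)})$ and $\mathbf r(\mathbf x)=\sum_ir_i(x_{(i)})$. Norms and inner products are Frobenius, and $\|\mathbf x\|_G^2=\langle\mathbf x,G\mathbf x\rangle$. Complex inner products are conjugate-linear in the first argument, and $\mathrm i$ is the imaginary unit. For a sequence $w$, let $\|w\|_1=\sum_k\|w^k\|$ and $\|w\|_\infty=\sup_k\|w^k\|$.

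## 2. THE ALGORITHM

### 2.1. PG-EXTRA

Given $\mathbf x^0$, set $\mathbf x^{1/2}=W\mathbf x^0-\alpha\nabla\mathbf s(\mathbf x^0)$. For $k\ge0$, compute

$$\begin{aligned}\mathbf x^{k+1}&=\operatorname{prox}_{\alpha\mathbf r}(\mathbf x^{k+1/2}),\\ \mathbf x^{k+3/2}&=\mathbf x^{k+1/2}+W\mathbf x^{k+1}-\tilde W\mathbf x^k-\alpha\big[\nabla\mathbf s(\mathbf x^{k+1})-\nabla\mathbf s(\mathbf x^k)\big].\end{aligned}\tag{2}$$

The proximal step selects the subgradient $\tilde\nabla\mathbf r(\mathbf x^{k+1})=(\mathbf x^{k+1/2}-\mathbf x^{k+1})/\alpha$.

**Assumption 1 (Mixing matrices).** *The matrices $W,\tilde W$ are symmetric, and their off-diagonal entries are supported on the edges of the graph. The matrices*

$$B=\tilde W-W,\qquad C=I-\tilde W$$

*are positive semidefinite with null space $\operatorname{span}\{\mathbf 1\}$.*

The assumption in [1] amounts to this one together with $B\preceq C\prec I$. Since the null spaces agree, we may fix $\kappa_0$ with $B\preceq\kappa_0C$ and $C\preceq\kappa_0B$.

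Let $U=B^{1/2}$ and $\mathbf q^k=U\sum_{t=0}^k\mathbf x^t$. Induction on (2) gives, for $k\ge0$,

$$\begin{aligned}\mathbf x^{k+1}+\alpha\tilde\nabla\mathbf r(\mathbf x^{k+1})&=\mathbf x^{k+1/2}=\tilde W\mathbf x^k-\alpha\nabla\mathbf s(\mathbf x^k)-U\mathbf q^k,\\ \mathbf q^{k+1}&=\mathbf q^k+U\mathbf x^{k+1}.\end{aligned}\tag{3}$$

### 2.2. Special Cases

Our first regime is

$$\tilde W\preceq\frac{I+W}2+\frac I{\sqrt2},\qquad\text{equivalently}\qquad B\preceq C+\sqrt2\,I.\tag{4}$$

It holds under the assumption of [1]. It also holds for every admissible $\tilde W$ when $\lambda\ge1-\sqrt2$.

If $C=\theta B$, then (4) reads $(1-\theta)\lambda_{\max}(B)\le\sqrt2$. This is satisfied in the range of [6], where $\theta>1/2$ and $\lambda_{\max}(B)<4/(1+2\theta)$. The range of [7] is

$$\lambda_{\max}(B)<\frac{4\theta(2-\theta)}{(1-\theta)^2+4\theta^2(2-\theta)}.$$

There the arithmetic-geometric mean inequality gives $(1-\theta)\lambda_{\max}(B)<\sqrt{2-\theta}$, so (4) holds again.

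## 3. CONVERGENCE ANALYSIS

**Assumption 2 (Convexity and smoothness).** *Each $r_i$ is proper, closed, and convex. Each $s_i$ is convex with an $L_i$-Lipschitz gradient, where $L_i>0$.*

**Assumption 3 (Solution existence).** *Some $x^*$ satisfies $0\in\sum_i\big(\nabla s_i(x^*)+\partial r_i(x^*)\big)$.*

For real-valued $r_i$, Assumption 3 just says that (1) has a minimizer. Write $\mathbf z^k=(\mathbf x^k,\mathbf q^k)$. Let $\mathcal Z$ consist of the pairs $\mathbf z^*=(\mathbf x^*,\mathbf q^*)$ with $\mathbf q^*\in U\mathbb R^{n\times p}$ and

$$U\mathbf x^*=0,\qquad-U\mathbf q^*-\alpha\nabla\mathbf s(\mathbf x^*)\in\alpha\,\partial\mathbf r(\mathbf x^*).\tag{5}$$

**Lemma 1 (Optimality conditions, cf. [1]).** *Under Assumptions 1–3, $\mathcal Z$ is nonempty. For every $\mathbf z^*\in\mathcal Z$, all rows of $\mathbf x^*$ equal one minimizer of (1).*

*Proof.* The equation $U\mathbf x^*=0$ says that the rows agree. The matrices $U\mathbf q^*$ are exactly those whose rows sum to zero. So (5) is solvable in $\mathbf q^*$ precisely when the common row satisfies Assumption 3. ∎

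Put $\mathbf L=\operatorname{diag}(L_1,\dots,L_n)$ and

$$\bar\alpha=\tfrac12\lambda_{\min}\big(\mathbf L^{-1/2}(2I+W+\tilde W)\mathbf L^{-1/2}\big),\qquad\gamma=\sqrt2-\tfrac12.$$

The sum of the two squared residuals used in [1] is

$$\mathcal R_k=\big\|U\mathbf q^k+\alpha\big(\nabla\mathbf s(\mathbf x^k)+\tilde\nabla\mathbf r(\mathbf x^{k+1})\big)\big\|^2+\|U\mathbf x^k\|^2.$$

**Theorem 1.** *Let Assumptions 1–3 hold, and suppose that either*

*(i) condition (4) holds and $0<\alpha<\bar\alpha$, or*

*(ii) $W\succeq-I$ and $0<\alpha<\gamma\bar\alpha$.*

*Then $\mathbf z^k$ converges to a point of $\mathcal Z$, and*

$$\mathcal R_k=o(1/k),\qquad\mathcal R_k\le\frac{\kappa\operatorname{dist}^2(\mathbf z^0,\mathcal Z)}k\quad(k\ge1),$$

*where $\kappa$ depends only on $W$, $\tilde W$, and $\alpha\mathbf L$.*

**Theorem 2.** *(a) For every pair satisfying Assumption 1, every $\mathbf L$, and every positive $\alpha\ge\bar\alpha$, there are a strongly convex quadratic problem with these Lipschitz constants and an initial point for which PG-EXTRA does not converge.*

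*(b) For every $\gamma'>\gamma$, there is an instance satisfying Assumptions 1–3, with $n=2$, $p=8$, $W\succ-I$, and $0<\alpha<\gamma'\bar\alpha$, on which PG-EXTRA has an orbit of period eight.*

If $W\succeq-I$, then $2I+W+\tilde W=2(I+W)+B\succ0$, so $\bar\alpha>0$. Under the assumption of [1], $\bar\alpha L\ge(1+3\lambda_{\min}(\tilde W))/2>2\lambda_{\min}(\tilde W)$. Thus Theorem 1 strictly enlarges the step-size range of [1] for every pair allowed there.

The freedom in $\tilde W$ gives a further gain. Take $L_i=L$ and $\tilde W=I-\eta(I-W)$ with $0<\eta<1$, so that $\bar\alpha L=2-(1+\eta)(1-\lambda)/2$. The suprema of the guaranteed values of $\alpha L$ compare as follows.

| Result | $\eta$ | $\lambda=0$ | $\lambda\downarrow-1$ |
|---|---|---|---|
| [1], [5] | $1/2$ | $1$ | $0$ |
| [3] | $1/2$ | $5/4$ | $1/2$ |
| Theorem 1 | $\eta\downarrow0$ | $3/2$ | $\sqrt2-1/2$ |

The rest of this section proves Theorem 1. Set

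$$\Lambda=\alpha\mathbf L,\qquad\bar\Lambda=\tfrac12(2I+W+\tilde W)=2I-C-\tfrac12B.$$

In both cases $\Lambda\prec\bar\Lambda\preceq2I$, and in case (ii) $\Lambda\prec\gamma\bar\Lambda$. The letters $\kappa$ and $\varepsilon$ denote positive constants that depend only on $W,\tilde W,\Lambda$ and may change between occurrences.

### 3.1. A Multiplier

A *multiplier* is a series $M(\zeta)=m_0-\sum_{j\ne0}m_j\zeta^j$ with all $m_j\ge0$ and $M(1)>0$. It acts on two-sided sequences by

$$(Mw)^k=m_0w^k-\sum_{j\ne0}m_jw^{k+j}.$$

For $0<\phi\le\pi/2$, put $\zeta=e^{2\mathrm i\phi}$, $S=\sin\phi$, and $K=\cos\phi$. Given any absolutely convergent series $M$, define real functions $P,Q,R$ of $\phi$ by

$$e^{\mathrm i\phi}M(\zeta)=P+\mathrm iQ,\qquad R=\operatorname{Re}M(\zeta)=KP+SQ.$$

Where $R>0$, let

$$\Phi_M=KP\,C+\frac QS\Big(2S^2I-S^2C-\tfrac12B\Big)-\frac{Q^2}R\Lambda.\tag{6}$$

This matrix is positively homogeneous in $M$. Since $Q^2/R$ is subadditive, $\Phi_{M+M'}\succeq\Phi_M+\Phi_{M'}$.

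**Lemma 2.** *Under the hypotheses of Theorem 1, some multiplier $M$ with finitely many terms satisfies $\Phi_M\succeq\varepsilon B$ for all $\phi\in(0,\pi/2]$.*

*Proof. Step 1: a family of series.* Let $\psi$ be a polynomial that is positive on $[-1,1]$. Define $a_\nu$, and $\mu_l$ for odd integers $l$, by

$$\vartheta(\beta)=\sin\beta\;\psi(\cos2\beta)=\sum_{\nu\ge1\text{ odd}}a_\nu\sin\nu\beta,\qquad\mu_l=\sum_\nu\frac{\nu a_\nu}{l^2-4\nu^2}.$$

The cosine series of $\sin2\nu\phi$ on $[0,\pi]$ gives

$$\vartheta(2|\phi|)=-\frac8\pi\sum_{l\ge1\text{ odd}}\mu_l\cos l\phi\qquad(|\phi|\le\pi).$$

Set

$$M_0(\zeta)=-\frac{4\sqrt2}\pi\sum_{j\in\mathbb Z,\ j\equiv0,1\ (\mathrm{mod}\ 4)}\mu_{2j+1}\zeta^j.$$

For each odd $l\ge1$, exactly one of $\pm l$ occurs as an index $2j+1$, and its sign is $\sqrt2\sin(l\pi/4)$. Hence for $M_0$,

$$P=\frac{\vartheta(2\phi)}{\sqrt2},\qquad Q=\frac{\vartheta(|2\phi-\pi/2|)-\vartheta(2\phi+\pi/2)}2.$$

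Let $\sigma=2S^2-1$ and $y=1-2\sigma^2$. Using $\vartheta(\pi-\beta)=\vartheta(\beta)=-\vartheta(\pi+\beta)$, we obtain

$$P=\sqrt2\,SK\,\psi(-y),\qquad Q=\max\{\sigma,0\}\,\psi(y).\tag{7}$$

In particular, $M_0(1)=0$, and $R>0$ on $(0,\pi/2]$. If $\mu_l\ge0$ for all odd $l\ge3$, every nonconstant coefficient of $M_0$ is nonpositive.

*Step 2: the choice of $\psi$.* For $0\le\sigma\le1$, define

$$\chi=\sqrt2\,\sigma\,\frac{\psi(y)}{\psi(-y)},\qquad\delta=1-\sqrt2\,\sigma\in[1-\sqrt2,1].$$

Then $y=\delta(2-\delta)$.

In case (i), take $\psi(y)=1+\psi_1y$ with $\psi_1=(2-\sqrt2)/8$. Then

$$\mu_l=\frac{1-\psi_1/2}{l^2-4}+\frac{3\psi_1/2}{l^2-36}.$$

This is clearly positive for $l\ge7$, and it is positive for $l=3,5$ because $\psi_1<0.1$. We claim that

$$\sigma\le\chi\le\sigma+1-1/\sqrt2.\tag{8}$$

The lower bound follows from $\sqrt2(1-\psi_1)\ge1+\psi_1$. For the upper bound,

$$\psi(-y)\Big(\sigma+1-\frac1{\sqrt2}-\chi\Big)=4\psi_1\delta\Big[1-\Big(1-\frac\delta2\Big)\Big(1-\frac{2+\sqrt2}4\delta\Big)\Big],$$

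and the bracket has the sign of $\delta$.

In case (ii), take $\psi(y)=16-4y-y^2$. Then $4\vartheta(\beta)=70\sin\beta-7\sin3\beta-\sin5\beta$, so

$$4\mu_l=\frac{70}{l^2-4}-\frac{21}{l^2-36}-\frac5{l^2-100}.$$

For $l=3,5$, all three contributions are positive. For $l=7,9$, the values are $\frac{14}9-\frac{21}{13}+\frac5{51}>0$ and $\frac{10}{11}-\frac7{15}+\frac5{19}>0$. For $l\ge11$, the quantity $4(l^2-4)\mu_l$ increases with $l$ and exceeds $13$ at $l=11$. We claim that

$$(\gamma-\sigma)\chi\le\sigma(1-\sigma).\tag{9}$$

Expansion gives

$$\begin{aligned}&\sqrt2(1-\sigma)\psi(-y)-2(\gamma-\sigma)\psi(y)\\&\qquad=(\sqrt2-1)\,\delta^2\Big[16+16\sqrt2-\delta\big(12+8\sqrt2-(2-\delta)^2\big)\Big].\end{aligned}$$

The factor multiplying $\delta$ inside the bracket lies in $(0,12+8\sqrt2)$, and $\delta\le1$. The right side is therefore nonnegative, which proves (9).

*Step 3: $\Phi_{M_0}\succeq\varepsilon_0SC$ for some $\varepsilon_0>0$.* If $\sigma\le0$, then $\Phi_{M_0}=KP\,C$, and (7) gives the bound.

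Let $\sigma\in[0,1]$ and $D=1-\sigma+\chi$. The function $\chi$ lies between two positive multiples of $\sigma$, and $D$ lies between two positive constants. Fix a real unit vector, and let $b,c,\ell$ be the values of the quadratic forms $B,C,\Lambda$ at it. By (6) and (7), the value of $\Phi_{M_0}$ is $\psi(-y)\,\Xi(\ell)/(2\sqrt2S)$, where

$$\Xi(\ell)=(1+\sigma)(1-\sigma-\chi)c+\chi(2+2\sigma-b)-\frac{2\chi^2}D\ell.$$

Put $\ell_0=2-c-b/2$ in case (i) and $\ell_0=\gamma(2-c-b/2)$ in case (ii). Then $\ell_0-\ell\ge\varepsilon$. We check that $\Xi(\ell_0)\ge0$.

In case (i),

$$D\,\Xi(\ell_0)=(1-\sigma)\big[(1-\sigma^2+\chi^2-\chi)\,c+\chi\,(2+2\sigma-2\chi-b+c)\big].$$

The coefficient $1-\sigma^2+\chi^2-\chi$ is nonnegative: this is clear if $\chi\ge1$, and it follows from $\chi\ge\sigma$ if $\chi\le1$. The second term is nonnegative by (8) and $b-c\le\sqrt2$.

In case (ii), $b,c\ge0$ and $b+c\le2$. The function $\Xi(\ell_0)$ is affine in $(b,c)$. At the vertices $(0,2)$, $(2,0)$, and $(0,0)$, it equals

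$$2(1-\sigma^2),\qquad2\chi\Big(\sigma-\frac{\gamma\chi}D\Big),\qquad2\chi\Big(1+\sigma-\frac{2\gamma\chi}D\Big).$$

All three are nonnegative, because (9) says that $\gamma\chi\le\sigma D$.

In both cases it follows that $\Xi(\ell)\ge\varepsilon\sigma^2$. For small $\sigma$, the bounds $b\le\kappa_0c$ and $\ell<2$ also give

$$\Xi(\ell)\ge(1-\kappa\sigma)c+\chi(2-\kappa\sigma)\ge c/2.$$

These two estimates prove the claim of this step.

*Step 4: strictness and truncation.* For the multiplier $3-\zeta$, we have $(P,Q,R)=(K(2+4S^2),\,4S^3,\,2+2S^2)$, so $Q^2/R\le4S^4$. For the multiplier $1$, we have $(P,Q,R)=(K,S,1)$. Using $\Lambda\prec2I$, we get

$$\Phi_{3-\zeta}\succeq2C-S^2(6C+2B),\qquad\Phi_1=K^2\big(C-\tfrac12B\big)+S^2(\bar\Lambda-\Lambda).$$

Let $\varepsilon_1=\varepsilon_0/(6+2\kappa_0)$. Then $M_1=M_0+\varepsilon_1(3-\zeta)+\varepsilon_1/\kappa_0$ is a multiplier, and superadditivity gives

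$$\Phi_{M_1}\succeq\tfrac32\varepsilon_1C+\frac{\varepsilon_1}{\kappa_0}S^2(\bar\Lambda-\Lambda)\succeq\varepsilon(C+S^2I).\tag{10}$$

The Fejér means of $M_1$ are multipliers with finitely many terms. They converge uniformly to $M_1$, and their real parts are at least $M_1(1)$.

By (7), $\operatorname{Im}M_1$ is an odd Lipschitz function of $\phi$. It is $C^1$ near zero, because there $\operatorname{Im}M_0=-\sin\phi\;\vartheta(2|\phi|)/\sqrt2$. By Fejér's theorem, the derivatives of its means converge uniformly near zero. The mean value theorem then shows that $Q/S=R+K\operatorname{Im}M/S$ converges uniformly on $(0,\pi/2]$ along the means.

Each of $B$, $C$, $S^2I$, and $S^2\Lambda$ is at most $\kappa(C+S^2I)$. So by (6), a Fejér mean $M$ of high enough order satisfies (10) with $\varepsilon/2$. Since $B\preceq\kappa_0C$, this proves the lemma. ∎

### 3.2. Positivity and Filtering

From now on, input sequences vanish for $k\le0$. Let $N$ be a multiplier with coefficients $m_j$, and fix $T\ge1$. The *$N$-extension* of $w^1,\dots,w^T$ is the summable sequence $\tilde w$ with

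$$\tilde w^k=w^k\quad(k\le T),\qquad(N\tilde w)^k=0\quad(k>T).$$

It exists and is unique, because the equations $\tilde w^k=\sum_{j\ne0}(m_j/m_0)\tilde w^{k+j}$ for $k>T$ define a contraction in $\ell^1$. Iterating this contraction from zero shows that

$$\tilde w^k=\sum_{t=1}^Tc_{kt}w^t,\qquad c_{kt}\ge0,\qquad\sum_tc_{kt}\le1,\tag{11}$$

with scalars $c_{kt}$ independent of $w$. It also shows that $\|\tilde w\|_1\le m_0\|w\|_1/N(1)$. Define the bilinear form

$$[\xi,w]_{N,T}=\sum_{k=1}^T\langle\xi^k,(N\tilde w)^k\rangle.$$

With norms taken over $1\le k\le T$, and a constant $\kappa_N$ independent of $T$,

$$\big|[\xi,w]_{N,T}\big|\le\kappa_N\min\big\{\|\xi\|_1\|w\|_\infty,\ \|\xi\|_\infty\|w\|_1\big\}.\tag{12}$$

For $\rho\in(0,1)$, define the high-pass filter $\Pi$ by

$$(\Pi w)^k=\rho(\Pi w)^{k-1}+w^k-w^{k-1},\qquad(\Pi w)^k=0\quad(k\le0).\tag{13}$$

Part (a) below is a finite-horizon form of the classical multiplier inequality [8, 9, 10]. Part (b) is what yields the last-iterate rate.

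**Lemma 3.** *Let $F$ be convex with $F\ge F(0)=0$, and let $\xi^k\in\partial F(w^k)$ for $1\le k\le T$.*

*(a) Every multiplier $N$ satisfies $[\xi,w]_{N,T}\ge0$.*

*(b) If $\sum_{j\ne0}m_j\rho^{-|j|}\le m_0$, then also $[\Pi\xi,\Pi w]_{N,T}\ge0$.*

*Proof.* (a) Let $\tilde\varphi$ be the $N$-extension of the scalar sequence $F(w^k)$. By (11) and convexity, $0\le F(\tilde w^k)\le\tilde\varphi^k$ for all $k$. For $1\le k\le T$, the subgradient inequality gives

$$\langle\xi^k,(N\tilde w)^k\rangle=N(1)\langle\xi^k,w^k\rangle+\sum_{j\ne0}m_j\langle\xi^k,w^k-\tilde w^{k+j}\rangle\ge(N\tilde\varphi)^k.$$

The numbers $(N\tilde\varphi)^k$ are nonpositive for $k\le0$ and zero for $k>T$. Hence

$$[\xi,w]_{N,T}\ge\sum_{k\in\mathbb Z}(N\tilde\varphi)^k=N(1)\sum_k\tilde\varphi^k\ge0.$$

(b) For $\rho<\tau<1$, let $\Pi_\tau$ be the causal convolution with symbol $(1-\tau\zeta^{-1})/(1-\rho\zeta^{-1})$. Both it and its inverse are causal and have summable kernels. On the unit circle,

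$$|\Pi_\tau(\zeta)|^2=\frac\tau\rho-\frac{(\tau-\rho)(1-\tau\rho)}{\rho(1-\rho^2)}\sum_{j\in\mathbb Z}\rho^{|j|}\zeta^j.$$

The coefficient of $\zeta^j$ in $N(\zeta)\sum_t\rho^{|t|}\zeta^t$ is

$$m_0\rho^{|j|}-\sum_{t\ne0}m_t\rho^{|j-t|}\ge\rho^{|j|}\Big(m_0-\sum_{t\ne0}m_t\rho^{-|t|}\Big)\ge0.$$

So $N'=\Pi_\tau^*N\Pi_\tau$ has nonpositive nonconstant coefficients. Since $N'(1)>0$, it is a multiplier.

Let $a$ be the $N$-extension of $\Pi_\tau w$, and put $w'=\Pi_\tau^{-1}a$. Then $w'$ is summable, and by causality it agrees with $w$ for $k\le T$. The sequence $N'w'=\Pi_\tau^*Na$ vanishes for $k>T$, because $\Pi_\tau^*$ uses only present and future entries. Thus $w'$ is the $N'$-extension of $w$. By (a),

$$[\Pi_\tau\xi,\Pi_\tau w]_{N,T}=\sum_{k=1}^T\langle\xi^k,(\Pi_\tau^*Na)^k\rangle=[\xi,w]_{N',T}\ge0.$$

The left side is a fixed bilinear form in finitely many entries, each continuous in $\tau$. Let $\tau\uparrow1$. ∎

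### 3.3. An Energy Estimate

Fix the multiplier $M$ of Lemma 2. It has finitely many terms and $M(1)>0$, so we can fix $\rho<1$ for which it satisfies the hypothesis of Lemma 3(b). The multiplier $1$ satisfies that hypothesis trivially.

**Lemma 4.** *Let $u,v,g,h,e,d$ be sequences in $\mathbb R^{n\times p}$ that vanish for $k\le0$ and satisfy*

$$\begin{aligned}u^k+g^k&=\tilde Wu^{k-1}-h^{k-1}-Uv^{k-1}+e^k,\\ v^k&=v^{k-1}+U(u^k+d^k).\end{aligned}\tag{14}$$

*Suppose that $E=\|e\|_1+\|d\|_1<\infty$ and that, for all $T$ and $N\in\{M,1\}$,*

$$[g,u]_{N,T}\ge0,\qquad[u-\Lambda^{-1}h,h]_{N,T}\ge0,\qquad\max_{k\le T}\|h^k\|\le\frac4{1-\rho}\max_{k\le T}\|u^k\|.\tag{15}$$

*Then*

$$\sup_k\|(u^k,v^k)\|^2+\sum_k\big(\|u^k-u^{k-1}\|^2+\|u^k\|_B^2\big)\le\kappa E^2.$$

*Proof.* Let $Y_T=E+\max_{k\le T}\|(u^k,v^k)\|$. By (14) and (15), $\|h^k\|+\|g^k\|\le\kappa Y_T$ for $k\le T$. Put $w=u+d$, so that $v^k=U\sum_{t\le k}w^t$, and define

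$$\xi^k=w^k-\tilde Ww^{k-1}+B\sum_{t<k}w^t+h^{k-1}.$$

By (14), $\xi^k=-g^k+e^k+d^k-\tilde Wd^{k-1}$. Bilinearity, (12), and (15) now give

$$J:=[\xi,w]_{M,T}+[\Lambda^{-1}h-w,h]_{M,T}\le\kappa EY_T.\tag{16}$$

*A lower bound for $J$.* Replace $w,h$ by their $M$-extensions $\tilde w,\tilde h$, also in the definition of $\xi$. Both sums in $J$ can then be taken over all of $\mathbb Z$, since the left factors vanish for $k\le0$ and the right factors vanish for $k>T$.

Let $\hat w=\sum_k\tilde w^k\zeta^{-k}$, and define $\hat h$ likewise. Put

$$H=I-\zeta^{-1}\tilde W+\frac B{\zeta-1}=e^{-\mathrm i\phi}\Big[KC+\mathrm i\Big(2SI-SC-\frac B{2S}\Big)\Big].\tag{17}$$

We claim that

$$J\ge\frac2\pi\int_0^{\pi/2}\operatorname{Re}\Big[\langle H\hat w+\zeta^{-1}\hat h,M\hat w\rangle+\langle\Lambda^{-1}\hat h-\hat w,M\hat h\rangle\Big]d\phi.\tag{18}$$

To handle the pole at $\zeta=1$, replace $\sum_{t<k}\tilde w^t$ by $\sum_{t<k}\tau^{k-1-t}\tilde w^t$ with $0<\tau<1$. Parseval's identity gives equality in (18) for the modified sum, with $B/(\zeta-\tau)$ in $H$. The modified sum has finitely many nonzero terms, so it tends to $J$ as $\tau\uparrow1$. Moreover,

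$$\operatorname{Re}\frac1{\zeta-\tau}\ge-1,\qquad R>0,\qquad|\operatorname{Im}M|\le\kappa|\zeta-1|\le2\kappa|\zeta-\tau|.$$

Hence $\operatorname{Re}[\overline M/(\zeta-\tau)]$ is bounded below uniformly. As $\hat w$ and $\hat h$ are bounded, Fatou's lemma proves (18).

We have $\zeta M-\overline M=2\mathrm iQe^{\mathrm i\phi}$. By (6) and (17), the integrand in (18) therefore equals

$$\langle\hat w,\Phi_M\hat w\rangle+\frac{Q^2}R\|\hat w\|_\Lambda^2+\operatorname{Re}\big[2\mathrm iQe^{\mathrm i\phi}\langle\hat h,\hat w\rangle\big]+R\|\hat h\|_{\Lambda^{-1}}^2.$$

The last three terms have a nonnegative sum, by the Cauchy–Schwarz inequality. Lemma 2 and Parseval's identity give $J\ge\varepsilon\sum_{k\le T}\|w^k\|_B^2$. With (16) and $u=w-d$, we obtain

$$\sum_{k\le T}\big(\|w^k\|_B^2+\|u^k\|_B^2\big)\le\kappa EY_T.\tag{19}$$

*The bound on the state.* Take the inner product of the first equation in (14) with $2u^k$, write $\tilde W=I-C$, and use

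$$\begin{aligned}2\langle u^k-u^{k-1},u^k\rangle&=\|u^k\|^2-\|u^{k-1}\|^2+\|u^k-u^{k-1}\|^2,\\ 2\langle Uv^{k-1},u^k\rangle&=\|v^k\|^2-\|v^{k-1}\|^2-\|w^k\|_B^2-2\langle v^{k-1},Ud^k\rangle,\\ 2\langle h^{k-1},u^k\rangle&\ge2\langle u^{k-1}-\Lambda^{-1}h^{k-1},h^{k-1}\rangle-\tfrac12\|u^k-u^{k-1}\|_\Lambda^2.\end{aligned}$$

Sum over $1\le k\le T$ and apply (15) with $N=1$. The terms containing $B$ or $C$ are controlled by (19), since $C\preceq\kappa_0B$. Those containing $e$ or $d$ total at most $\kappa EY_T$. Hence

$$\|(u^T,v^T)\|^2+\sum_{k\le T}\|u^k-u^{k-1}\|_{I-\Lambda/2}^2\le\kappa EY_T.\tag{20}$$

Since $Y_T$ is nondecreasing, $(Y_T-E)^2\le\kappa EY_T$, and so $Y_T\le\kappa E$. The lemma follows from (19), (20), and $\Lambda\prec2I$. ∎

### 3.4. Proof of Theorem 1

Fix a time $j\ge0$, a reference pair $(\bar{\mathbf x},\bar{\mathbf q})$, and $\bar{\mathbf g}\in\alpha\,\partial\mathbf r(\bar{\mathbf x})$. For $k\ge1$, set

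$$\begin{aligned}u^k&=\mathbf x^{j+k}-\bar{\mathbf x},&g^k&=\alpha\tilde\nabla\mathbf r(\mathbf x^{j+k})-\bar{\mathbf g},\\ v^k&=\mathbf q^{j+k}-\bar{\mathbf q},&h^k&=\alpha\nabla\mathbf s(\mathbf x^{j+k})-\alpha\nabla\mathbf s(\bar{\mathbf x}).\end{aligned}$$

We first verify (15) for these sequences and for their images under $\Pi$. Define

$$\begin{aligned}F_1(u)&=\alpha\mathbf r(\bar{\mathbf x}+u)-\alpha\mathbf r(\bar{\mathbf x})-\langle\bar{\mathbf g},u\rangle,\\ G(u)&=\alpha\mathbf s(\bar{\mathbf x}+u)-\alpha\mathbf s(\bar{\mathbf x})-\alpha\langle\nabla\mathbf s(\bar{\mathbf x}),u\rangle,\\ F_2(h)&=G^*(h)-\tfrac12\|h\|_{\Lambda^{-1}}^2,\end{aligned}$$

where $G^*$ is the convex conjugate. The conjugate of a convex function with an $\ell$-Lipschitz gradient is $1/\ell$-strongly convex [16, Theorem 18.15]. Applied row by row, this shows that $F_2$ is convex. Both $F_1$ and $F_2$ vanish at $0$ and have $0$ as a subgradient there. Furthermore,

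$$g^k\in\partial F_1(u^k),\qquad u^k-\Lambda^{-1}h^k\in\partial F_2(h^k).$$

Lemma 3 therefore gives the first two inequalities in (15), with and without $\Pi$.

Without the filter, the third inequality follows from $\|h^k\|\le2\|u^k\|$. With the filter, use $\|h^k-h^{k-1}\|\le2\|u^k-u^{k-1}\|$ and (13):

$$\max_{k\le T}\|(\Pi h)^k\|\le\frac2{1-\rho}\max_{k\le T}\|u^k-u^{k-1}\|\le\frac4{1-\rho}\max_{k\le T}\|(\Pi u)^k\|.$$

We now make two choices of the reference. Write $\Delta_k=\|\mathbf z^k-\mathbf z^{k-1}\|$.

*A solution as reference.* Take $(\bar{\mathbf x},\bar{\mathbf q})=\mathbf z^*\in\mathcal Z$ and $\bar{\mathbf g}=-U\mathbf q^*-\alpha\nabla\mathbf s(\mathbf x^*)$. By (3), equations (14) hold with $e^k=d^k=0$ for $k\ge2$ and

$$\begin{aligned}e^1&=\tilde W(\mathbf x^j-\mathbf x^*)-\alpha\big(\nabla\mathbf s(\mathbf x^j)-\nabla\mathbf s(\mathbf x^*)\big)-U(\mathbf q^j-\mathbf q^*),\\ d^1&=U^\dagger(\mathbf q^j-\mathbf q^*),\end{aligned}$$

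where $U^\dagger$ is the pseudoinverse. Thus $E\le\kappa\|\mathbf z^j-\mathbf z^*\|$. Apply Lemma 4, note that $\mathbf q^{j+k}-\mathbf q^{j+k-1}=Uu^k$, and bound $\Delta_{j+1}$ by the triangle inequality. This gives

$$\sup_{k\ge j}\|\mathbf z^k-\mathbf z^*\|^2+\sum_{k>j}\Delta_k^2\le\kappa\|\mathbf z^j-\mathbf z^*\|^2.\tag{21}$$

So $\mathbf z^k$ is bounded and $\Delta_k\to0$. By (3) and the closedness of the graph of $\partial\mathbf r$, any cluster point $\mathbf z^\infty$ lies in $\mathcal Z$. Applying (21) with $\mathbf z^*=\mathbf z^\infty$ shows that $\mathbf z^k\to\mathbf z^\infty$.

*The current iterate as reference.* For $j\ge1$, take $(\bar{\mathbf x},\bar{\mathbf q})=\mathbf z^j$ and $\bar{\mathbf g}=\alpha\tilde\nabla\mathbf r(\mathbf x^j)$. Now (14) holds with the constant inputs

$$e^k=\mathbf x^{j+1/2}-\mathbf x^{j-1/2},\qquad d^k=U^\dagger(\mathbf q^j-\mathbf q^{j-1})\qquad(k\ge1).$$

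By (3), their norms are at most $\kappa\Delta_j$. Apply $\Pi$ to all six sequences. This preserves the linear time-invariant equations (14), and it turns the inputs into $\rho^{k-1}e^1$ and $\rho^{k-1}d^1$, which are summable. Lemma 4 gives $\|\Pi u\|_\infty+\|\Pi v\|_\infty\le\kappa\Delta_j$. By (13),

$$\Delta_k\le\kappa\Delta_j\qquad(k\ge j\ge1).\tag{22}$$

*The rate.* We finish as in the standard argument for monotone summable sequences [17], with (22) in place of monotonicity. By (21) and (22), for $0\le j<k$ and $\mathbf z^*\in\mathcal Z$,

$$(k-j)\Delta_k^2\le\kappa\sum_{t=j+1}^k\Delta_t^2\le\kappa\|\mathbf z^j-\mathbf z^*\|^2.$$

By (3), the first residual is $\mathbf x^k-\mathbf x^{k+1}-C\mathbf x^k$. Also $\|C\mathbf x^k\|\le\kappa\|U\mathbf x^k\|$ and $\|U\mathbf x^k\|\le\Delta_k$. So (22) gives $\mathcal R_k\le\kappa\Delta_k^2$. The choice $j=0$ proves the bound for every $k$. The choice $j=\lfloor k/2\rfloor$ with $\mathbf z^*=\mathbf z^\infty$ proves $\mathcal R_k=o(1/k)$. ∎

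## 4. EXAMPLES OF NONCONVERGENCE

### 4.1. Proof of Theorem 2(a)

This is the eigenvalue obstruction of [3, 6] in matrix form. For real $\zeta$, consider the symmetric matrix

$$A(\zeta)=\zeta^2I-\zeta(I+W-\Lambda)+\tilde W-\Lambda.$$

If $\alpha\ge\bar\alpha$, then $A(-1)=2(\bar\Lambda-\Lambda)$ is not positive definite, while $A(\zeta)\succ0$ for very negative $\zeta$. So $A(\zeta)x=0$ for some $\zeta\le-1$ and some nonzero $x\in\mathbb R^n$.

Take $p=1$, $r_i=0$, and $s_i(t)=L_it^2/2-\beta_it$, where $\alpha\beta=(\zeta I-W+\Lambda)x$. Starting from $\mathbf x^0=x$, the first step gives $\mathbf x^1=\zeta x$. Then (2) gives $\mathbf x^k=\zeta^kx$, which does not converge. ∎

### 4.2. Proof of Theorem 2(b)

Fix $\ell\in(\gamma,\gamma')$, and take $\alpha=1$ and $L_1=L_2=\ell$. Let $B$ and $C$ vanish on $(1,1)^{\mathrm T}$ and have eigenvalues $b$ and $c$ on $(1,-1)^{\mathrm T}$. We will choose $(b,c)$ near $(2,0)$ with $c>0$ and $b+c<2$. Then Assumption 1 holds, $W\succ-I$, and $\alpha/\bar\alpha=\ell/(2-c-b/2)<\gamma'$.

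*The signals.* Identify $\mathbb R^8$ with $\mathbb C^4$, keeping the real inner product. For the coordinates $\iota=1,\dots,4$, let

$$(\phi_\iota)=\Big(\frac{3\pi}8,\frac\pi4,\frac\pi8,\frac\pi8\Big),\qquad\zeta_\iota=e^{2\mathrm i\phi_\iota},\qquad H_\iota=1-\frac{1-c_\iota}{\zeta_\iota}+\frac{b_\iota}{\zeta_\iota-1},$$

where $(b_\iota,c_\iota)=(b,c)$ for $\iota\le3$ and $(b_4,c_4)=(0,0)$. Given weights $\omega_\iota>0$ and real numbers $t_\iota$, define sequences of period eight by

$$u_\iota^k=\sqrt{\omega_\iota}\,\zeta_\iota^k,\qquad h_\iota^k=-\mathrm i\,t_\iota e^{\mathrm i\phi_\iota}u_\iota^k,\qquad g_\iota^k=-H_\iota u_\iota^k-h_\iota^{k-1}.$$

Each has mean zero. The quantities

$$X_j=\langle g^k,u^k-u^{k+j}\rangle,\qquad Z_j=\langle u^k-h^k/\ell,\ h^k-h^{k+j}\rangle$$

do not depend on $k$. We make all of them positive for $j=1,\dots,7$ at $(b,c)=(2,0)$. By continuity, they then stay positive nearby.

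Write $S_0=\sin(\pi/8)$ and $K_0=\cos(\pi/8)$, and let

$$Q_j(\phi)=\sin\phi-\sin\big((2j+1)\phi\big),\qquad R_j(\phi)=1-\cos(2j\phi).$$

At $(b,c)=(2,0)$, formula (17) gives $H_\iota=\mathrm ia_\iota e^{-\mathrm i\phi_\iota}$ with

$$(a_\iota)=\Big(\frac1{\sqrt2K_0},\ 0,\ -\frac1{\sqrt2S_0},\ 2S_0\Big).$$

Consequently,

$$X_j=\sum_\iota\omega_\iota(t_\iota-a_\iota)Q_j(\phi_\iota),\qquad Z_j=\sum_\iota\omega_\iota\Big(t_\iota Q_j(\phi_\iota)-\frac{t_\iota^2}\ell R_j(\phi_\iota)\Big).$$

Put $K_1=K_0+S_0/\sqrt2$. Since $\tan(\pi/8)=\sqrt2-1$, we have $a_1K_1=\gamma<\ell$. Choose $t_1\in(a_1,\ell/K_1)$ and let $\nu=S_0t_1^2/(\sqrt2\,\ell)$. For large numbers $\beta$ and $\Omega$, set

$$(\omega_\iota)=\Big(1,\ \Omega,\ \Omega,\ \frac{\Omega|a_3|-\nu}{a_4}\Big),\qquad(t_2,t_3,t_4)=\Big(\frac\beta\Omega,\ -\frac\nu\Omega,\ 0\Big).$$

For fixed $\beta$ and $\Omega\to\infty$, this gives

$$\begin{aligned}X_j&=(t_1-a_1)Q_j(\tfrac{3\pi}8)+\beta Q_j(\tfrac\pi4),\\ Z_j&=t_1Q_j(\tfrac{3\pi}8)-\frac{t_1^2}\ell R_j(\tfrac{3\pi}8)-\nu Q_j(\tfrac\pi8)+\beta Q_j(\tfrac\pi4)+O(1/\Omega).\end{aligned}$$

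For $j=2,3,6,7$, we have $Q_j(\pi/4)=\sqrt2$. Fix $\beta$ so large that $X_j$ and the limit of $Z_j$ are positive for these $j$.

For $j=1,4,5$, we have $Q_j(\pi/4)=0$ and the following values.

| $j$ | $Q_j(3\pi/8)$ | $Q_j(\pi/8)$ | $R_j(3\pi/8)$ |
|---|---|---|---|
| 1 | $K_0+S_0$ | $S_0-K_0$ | $1+1/\sqrt2$ |
| 4 | $2K_0$ | $2S_0$ | $2$ |
| 5 | $K_0-S_0$ | $S_0+K_0$ | $1-1/\sqrt2$ |

In each row, $Q_j(3\pi/8)>0$ and $R_j(3\pi/8)=K_1Q_j(3\pi/8)-(S_0/\sqrt2)\,Q_j(\pi/8)$. Thus $X_j>0$ and

$$Z_j=t_1\Big(1-\frac{t_1K_1}\ell\Big)Q_j(\tfrac{3\pi}8)+O(1/\Omega).$$

A large $\Omega$ makes all fourteen quantities positive. Fix it, and then fix an admissible $(b,c)$ near $(2,0)$ at which they remain positive.

*The objective.* Let $y^k=u^k-h^k/\ell$, let $\mathcal P$ be the convex hull of these eight points, and define

$$F(x)=\max_k\langle g^k,x\rangle,\qquad s_1(x)=\frac\ell2\operatorname{dist}^2(x,\mathcal P).$$

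Positivity of the $X_j$ gives $\langle g^t,u^k\rangle\le\langle g^t,u^t\rangle=\langle g^k,u^k\rangle$. Hence $g^k\in\partial F(u^k)$.

Positivity of the $Z_j$ gives $\langle y^t,h^k\rangle\le\langle y^t,h^t\rangle=\langle y^k,h^k\rangle$. Hence $y^k$ is the projection of $u^k$ onto $\mathcal P$, and $\nabla s_1(u^k)=h^k$. The function $s_1$ is convex with an $\ell$-Lipschitz gradient. Because the sequences have mean zero, both $F$ and $s_1$ are minimized at $0$.

Let $\Sigma=\operatorname{diag}(-1,-1,-1,1)$ and $\xi_\iota=b_\iota u_\iota^0/(\zeta_\iota-1)$, so that $\Sigma\xi=-\xi$. Set

$$r_1=F+\langle\xi,\cdot\rangle,\qquad r_2=r_1\circ\Sigma,\qquad s_2=s_1\circ\Sigma.$$

The linear terms cancel in the sum, so $0$ solves (1). All functions are real-valued, so Assumptions 2 and 3 hold. Summing a geometric series gives

$$u_\iota^{k+1}+g_\iota^{k+1}+\xi_\iota=(1-c_\iota)u_\iota^k-h_\iota^k-b_\iota\sum_{t=0}^ku_\iota^t.$$

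This is (3) for agent 1 when $x_{(1)}^k=u^k$ and $x_{(2)}^k=\Sigma u^k$. Applying $\Sigma$ gives (3) for agent 2. Since proximal points are unique, PG-EXTRA started at $(u^0,\Sigma u^0)$ follows this orbit of period eight. ∎
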